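\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\EOS}{\mathrm{EOS}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eos}{\mathsf{e}}

\title{A Short Proof of the Sample Efficiency of\\
Curriculum Post-Training for Transformer Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curricula can make reinforcement learning on reasoning tasks much cheaper. The
main theorem of Bu et al.\ quantifies the saving for a transformer on a tree
with branching $\Theta(d)$ and target depth $k$. Two standard curricula need
$\tilde O((k+1)d^2)$ rollouts, while one direct update at the prescribed
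learning rate needs $\tilde\Omega(d^{2k+2})$. We derive both statements from a
single identity: from a uniform policy, a REINFORCE step counts votes. A
Chernoff bound then gives the stronger upper bound $\tilde O((k+1)d)$, and a
symmetry argument shows that the prescribed direct update fails at every sample
size. We make explicit the side conditions that the original statement omits,
and show that it is false without them. We also show that with a tuned learning
rate the direct update costs $\tilde\Theta(d^{2k+1})$ on a parity tree.
\end{abstract}

\section{Introduction}

Language models are often post-trained with a verifier that checks only the
final answer. When a correct Chain-of-Thought (CoT) is rare under the base
model, such a verifier gives little signal. A curriculum addresses this by
starting with short problems, or by supplying hints that are gradually
withdrawn \citep{liu2025uft}.

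\citet{bu2026} analyze both strategies for a transformer that walks down a
reasoning tree. Their main result, Theorem~2, gives an exponential separation
between REINFORCE with and without a curriculum. Its proof occupies six lemmas
and two intermediate theorems. These decompose the gradient into blocks, expand
the update to second order, split the expected gradient according to where a
rollout goes wrong, and estimate variances and margins. The lower bound is then
read off from a sufficient condition for concentration, which does not by
itself establish necessity. We know of no other proof. This leads us to ask:
\begin{quote}
\emph{Can the separation be proved directly, without estimating the expected
gradient along the tree?}
\end{quote}

Our starting point is that each algorithm trains each decision only once, and
does so while that decision is still uniformly random. At such a point the
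update has a closed form. Every rewarded rollout casts a vote for the child it
chose, and the new logits are the scaled vote counts. Under a curriculum, the
correct child has a constant relative lead. Without one, the children of the
root are nearly interchangeable.

\textbf{Contributions.}
\begin{itemize}
\item We prove both items of the theorem, with explicit constants, for the same
transformer and the same three algorithms (Thm.~\ref{thm:main}). The proof uses
two short lemmas, and one induction covers both curricula.
\item Both conclusions become stronger. The curricula need a factor $d$ fewer
rollouts, and the lower bound for the direct update applies to every sample
size and learning rate.
\item We identify the conditions that the original statement leaves implicit,
and determine the exponent of the tuned direct update
(Prop.~\ref{prop:examples}).
\end{itemize}
App.~\ref{app:related} discusses earlier work and the origin of our tools.

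\section{Theoretical Framework for Post-training as Vote Counting}

\textbf{Preliminaries and Notations.}
The model in this section is that of \citet{bu2026}. We write $k$ for their
$k^\star$ and put $H=k+1$. A tilde hides factors that are polylogarithmic in
$d,1/\varepsilon,1/\delta$ or depend on the spurious-acceptance parameter
$\rho$ defined below. In asymptotic statements about the direct update,
$d\to\infty$ with $k,\varepsilon,\delta,\rho$ fixed.

\subsection{The Transformer as a Policy on a Reasoning Tree}

\begin{defn}[Reasoning Tree, or $2$S-ART]
The input $\mathbf x$ is uniform on $[V]^d$ and is followed by the token $\EOS$
at position $\eos=d+1$. A \emph{path} $S=(i_1,\dots,i_r,\eos)$ is built by
choosing, after each prefix $h$, an index from a legal set $\mathcal I(h)$.
After $L$ choices only $\eos$ is legal. The value of the path is
$f_S(\mathbf x)=z_r$, where $z_0=\EOS$, $z_t=\Phi_t(z_{t-1},v_t)$, and $v_t$ is
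the token at position $i_t$.

The \emph{target} is $S_\star=(i_1^\star,\dots,i_k^\star,i_H^\star)$, with
$i_H^\star=\eos$ and $1\le k<L\le d$. Its prefix of length $t$ is $h_t$, and
\emph{subtask} $t\le k$ is the path $(h_t,\eos)$. The sizes
$m_t=|\mathcal I(h_{t-1})|$, $t\le H$, are $\Theta(d)$. We put $M=\max_t m_t$.
\end{defn}

As in the original proof, legal sets are determined by the indices chosen so far
and do not vary with the input tokens.

\textbf{Transformer as Learning Model.}
Frozen feedforward layers compute the maps $\Phi_t$. The only trainable
parameter is the positional attention matrix $\mathbf W$, which we write in the
basis of orthonormal positional encodings. After a prefix $h$, the model queries
a column $c(h)$ of $\mathbf W$, forms attention weights $\alpha$, and draws the
next index at temperature $\beta>0$:
\begin{equation}\label{eq:policy}
\alpha=\operatorname{softmax}\big((W_{j,c(h)})_{j\in\mathcal I(h)}\big),
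\qquad
\pi_{\mathbf W}(\cdot\mid h)=\operatorname{softmax}(\alpha/\beta).
\end{equation}
Both softmaxes range over $\mathcal I(h)$, as is required for the base model to
be uniform on legal children. In the base model, the logits are equal on each
legal set. For fixed $\mathbf W$, the sampled path is independent of $\mathbf x$.

\citet{bu2026} use two conventions for $c(h)$: the last index of $h$ (with
$\eos$ at the root), and the depth of $h$. We need only two properties. The
root's column is queried only at step~1, and the columns $c_t=c(h_{t-1})$,
$t\le H$, are distinct. Both follow from the orthogonality between steps used in
their proof. Both hold under the second convention, and under the first when the
target repeats no index.

\textbf{Outcome Signals.}
The oracle for a task $T$ gives a path $S$ the reward
$R=\mathbf 1\{f_S(\mathbf x)=f_T(\mathbf x)\}$. The \emph{accuracy}
$\Acc(\mathbf W)$ is the expected reward from the oracle for $S_\star$.

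\textbf{Spurious Acceptance.}
A wrong path may be rewarded by accident. Let $\rho$ be the largest probability,
over $\mathbf x$, that the target's oracle accepts a given path $S\ne S_\star$,
or that the oracle for subtask $t$ accepts a given path $(h_{t-1},j,\eos)$ with
$j\ne i_t^\star$. Put $\gamma=1-\rho$. Then $\gamma>0$ whenever distinct paths
compute distinct functions.

For the lower bound we also measure how much the reward reveals about the first
step. Let $q_j$ be the base model's probability of reward from the target's
oracle, given $i_1=j$. Put
\[
q_\star=q_{i_1^\star},\qquad
J=\mathcal I(h_0)\setminus\{i_1^\star,\eos\},\qquad
\Delta=\frac1{|J|}\sum_{j\in J}|q_\star-q_j|.
\]

\subsection{Concrete Example: Parity}

Let $\mathbf x$ consist of bits, let $\Phi_t$ be XOR, and let paths be nonempty
and increasing. Two distinct parities agree on exactly half of the inputs. Hence
$\rho=\frac12$ and $q_j=\frac12$ for $j\in J$, and
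\[
\Delta=q_\star-\tfrac12=\tfrac12\prod_{t=2}^{H}m_t^{-1}=\Theta(d^{-k}).
\]

\subsection{RL Finetuning with Outcome Signals}

A \emph{stage} draws $n$ independent rollouts on fresh inputs and takes the
REINFORCE step
\begin{equation}\label{eq:update}
\mathbf W\leftarrow\mathbf W+\frac\eta n\sum_{s=1}^n R^{(s)}
\sum_{t\in\mathcal T}\nabla_{\mathbf W}
\log\pi_{\mathbf W}\big(i^{(s)}_t\mid i^{(s)}_1,\dots,i^{(s)}_{t-1}\big).
\end{equation}
Here $\mathcal T$ is the set of steps being trained, and a step that a rollout
does not reach contributes zero. Algorithms~1--3 of \citet{bu2026} start from
the base model and proceed as follows.
\begin{itemize}
\item \textbf{No curriculum (the direct update).} There is one stage. It trains
all steps with the target's oracle.
\item \textbf{Depth-increasing curriculum.} There is one stage with
$\mathcal T=\{t\}$ for each $t=1,\dots,H$. For $t\le k$, a rollout is cut after
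$t$ steps, closed with $\eos$, and sent to the oracle for subtask $t$. It gets
reward zero if it drew $\eos$ itself. For $t=H$, the uncut rollout is sent to
the target's oracle.
\item \textbf{Hint-decreasing curriculum.} There is one stage with
$\mathcal T=\{t\}$ for each $t=H,\dots,1$. A rollout starts from the hint
$h_{t-1}$, runs to its end, and is sent to the target's oracle.
\end{itemize}
The sample complexity $N_\varepsilon$ is the least total number of rollouts with
which the algorithm reaches $\Acc\ge1-\varepsilon$ with probability at least
$1-\delta$.

\begin{thm}[Theorem~2 of \citealp{bu2026}, in Explicit Form]\label{thm:main}
Let $\varepsilon,\delta\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item \emph{No curriculum.} If $\varepsilon<\gamma$, then for all $n\ge1$ and
$\eta,\beta>0$,
\begin{equation}\label{eq:lower}
\Pr[\Acc\ge1-\varepsilon]\le\frac{\gamma}{\gamma-\varepsilon}
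\left(\frac1{|J|}+\Delta\min\left\{\frac{\eta}{\beta^2m_1^2},\
\sqrt{\frac{2n}{m_1q_\star(1-q_\star)}}\right\}\right).
\end{equation}
In particular, let $\eta=\tilde\Theta(d^{k+1})$, $\Delta=\tilde O(d^{-k})$ and
$1/\beta=\tilde O(1)$. Then the right side is $\tilde O(1/d)$ for every $n$.
Thus $N_\varepsilon\ge\tilde\Omega(d^{2k+2})$, and in fact
$N_\varepsilon=\infty$ for large $d$.

\item \emph{Either curriculum.} Suppose that
\begin{equation}\label{eq:params}
n=\left\lceil\frac{32M}{\gamma^2}\log\frac{2HM}{\delta}\right\rceil,\qquad
\eta\ge\frac{2\beta M^2\log(3M)}{\gamma},\qquad
\frac1\beta\ge2\log\frac{2MH^2n}{\varepsilon\delta}.
\end{equation}
Then $\Acc\ge1-\varepsilon$ with probability at least $1-\delta$. In particular,
one may take $\eta=\tilde\Theta(d^2)$, and
$N_\varepsilon\le Hn=\tilde O((k+1)d)\le\tilde O((k+1)d^2)$.
\end{enumerate}
\end{thm}

Taking equality in the last condition of \eqref{eq:params} gives one temperature
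at which both items apply.

Item~1 shows that the prescribed learning rate is too small for any batch size.
It is therefore natural to ask what a larger one achieves. For parity, the
second term of the minimum in \eqref{eq:lower} gives
$N_\varepsilon=\Omega(d^{2k+1})$ for \emph{all} $\eta$ and $\beta$. Part~(a)
below shows that this is sharp. So the separation survives tuning, with exponent
$2k+1$ in place of $2k+2$.

\begin{prop}[When the Direct Update Succeeds]\label{prop:examples}
Fix $k$, let $d\ge2H$ be a multiple of $H$, and let
$1/\beta\ge2\log(HM/\varepsilon)$. There are a constant $C=C(k)$ and two trees,
each with $\rho=\frac12$ and with distinct paths computing distinct functions,
on which the direct update reaches $\Acc\ge1-\varepsilon$ with probability at
least $1-\delta$:
\begin{enumerate}
\item[(a)] a parity tree, if $n\ge Cd^{2k+1}\log(d/\delta)$ and
$\eta\ge C\beta d^{k+2}\log d$;
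\item[(b)] a copying tree, if $n\ge Cd^{3}\log(d/\delta)$ and
$\eta\ge C\beta d^{4}\log d$.
\end{enumerate}
\end{prop}

\textbf{Remark (Side Conditions).}
The original statement does not display the conditions on $\Delta$,
$\varepsilon$ and $\beta$. It is false if any of them is dropped altogether.
\begin{itemize}
\item \emph{The size of $\Delta$.} The original proof uses this bound. Case (A)
of its per-step sample-size theorem takes the correct first child to be the best
one, with an average advantage of order $d^{-k}$. This implies
$\Delta=O(d^{-k})$. Without such a bound, Prop.~\ref{prop:examples}(b) refutes
Item~1 for $k\ge4$.
\item \emph{The range $\varepsilon<\gamma$ in Item~1.} For parity and
$\varepsilon\ge\frac12$, the base model is already accurate enough.
\item \emph{The temperature in Item~1.} The original proof absorbs factors that
depend on $\beta$ into constants. At $\beta=1/d$,
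Prop.~\ref{prop:examples}(a) succeeds with $\eta=\tilde\Theta(d^{k+1})$ and only
$\tilde O(d^{2k+1})$ rollouts.
\item \emph{The temperature in Item~2.} The original proof has a feasibility
condition on $\beta$ in its lemma on logit margins. By \eqref{eq:policy},
$\pi_{\mathbf W}(i_1^\star\mid h_0)\le e^{1/\beta}/m_1$ for every $\mathbf W$.
So for $\varepsilon<\gamma$, inequality \eqref{eq:acc} below forces
$1/\beta\ge\log(m_1(1-\varepsilon/\gamma))$. Our condition is of this order when
$1/\varepsilon,1/\delta,1/\gamma$ are polynomial in $d$ and
$\varepsilon\le\gamma/2$. Its dependence on $\delta$ can be removed when columns
and legal sets depend only on depth (App.~\ref{app:curr}).
\end{itemize}

\textit{Proof Sketch of Thm.~\ref{thm:main}.}
At equal logits, the Jacobians of the two softmaxes in \eqref{eq:policy} are
multiples of the same projection. This turns \eqref{eq:update} into a vote
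count. In a curriculum stage, a rollout votes for the correct child with
probability $1/m_t$ and for any other with probability at most $\rho/m_t$. So
$\tilde O(d)$ rollouts decide the vote. For the direct update, replace $q_j$ by
$q_\star$. The children $j$ and $i_1^\star$ then receive the same expected
probability after training, and we only have to bound the effect of the
replacement. App.~\ref{app:proof} gives the complete proof.

\section{Conclusion, Limitation, and Future Work}

The curriculum separation of \citet{bu2026} reduces to a statement about
multinomial counts. This view shortens the proof, saves a factor $d$ in the upper
bound, and gives the exponent of the tuned direct update on a parity tree.

Like the original, our lower bound concerns one REINFORCE step and says nothing
about algorithms such as Gaussian elimination. We do not treat the separate
theorem of \citet{bu2026} on test-time scaling, or legal sets that vary with the
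input tokens. The vote identity holds only at equal logits, so training with
many small steps would need a different argument.

\begin{thebibliography}{99}

\bibitem[Auer et al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bagnell et al.(2003)]{bagnell2003}
J.~A. Bagnell, S.~Kakade, A.~Y. Ng, and J.~Schneider.
Policy search by dynamic programming. In \emph{NeurIPS}, 2003.

\bibitem[Bu et al.(2026)]{bu2026}
D.~Bu, W.~Huang, A.~Han, A.~Nitanda, H.-S. Wong, Q.~Zhang, and T.~Suzuki.
Provable sample efficiency of curriculum post-training for transformer
reasoning. In \emph{ICML}, 2026. arXiv:2511.07372.

\bibitem[Huang et al.(2026)]{huang2026}
Y.~Huang, Z.~Wen, Y.~Chi, Y.~Wei, A.~Singh, Y.~Liang, and Y.~Chen.
On the emergence of implicit curriculum in RLVR learning dynamics.
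arXiv:2602.14872, 2026.

\bibitem[Liu et al.(2025)]{liu2025uft}
M.~Liu, G.~Farina, and A.~Ozdaglar.
UFT: Unifying supervised and reinforcement fine-tuning.
In \emph{NeurIPS}, 2025. arXiv:2505.16984.

\bibitem[Liu et al.(2026)]{liu2026prefix}
H.~Liu, D.~Yu, S.~Lu, Y.~Zhou, R.~Liu, Z.~Liang, H.~Mi, C.-Y. Wei, and D.~Yu.
Save the good prefix: Precise error penalization via process-supervised RL to
enhance LLM reasoning. arXiv:2601.18984, 2026.

\bibitem[Lyu et al.(2025)]{lyu2025}
B.~Lyu, Y.~Jia, X.~Cai, and Z.~Zhu.
Transformers with RL or SFT provably learn sparse Boolean functions, but
differently. arXiv:2511.17852, 2025.

\bibitem[Rajaraman et al.(2026)]{rajaraman2026}
N.~Rajaraman, A.~Huang, M.~Dud\'ik, R.~Schapire, D.~J. Foster, and
A.~Krishnamurthy. Learning to reason with curriculum I: Provable benefits of
autocurriculum. arXiv:2603.18325, 2026.

\bibitem[Ran-Milo et al.(2026)]{ranmilo2026}
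Y.~Ran-Milo, Y.~Alexander, S.~Mendel, and N.~Cohen.
Outcome-based RL provably leads transformers to reason, but only with the right
data. arXiv:2601.15158, 2026.

\bibitem[Ross and Bagnell(2010)]{ross2010}
S.~Ross and J.~A. Bagnell.
Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.

\bibitem[Salimans and Chen(2018)]{salimans2018}
T.~Salimans and R.~Chen.
Learning Montezuma's Revenge from a single demonstration.
arXiv:1812.03381, 2018.

\bibitem[Setlur et al.(2026)]{setlur2026}
A.~Setlur, Z.~Wang, A.~Cohen, P.~Rashidinejad, and S.~M. Xie.
Reuse your FLOPs: Scaling RL on hard problems by conditioning on very off-policy
prefixes. arXiv:2601.18795, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Williams(1992)]{williams1992}
R.~J. Williams. Simple statistical gradient-following algorithms for
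connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\bibitem[Xiong et al.(2025)]{xiong2025}
W.~Xiong et al. A minimalist approach to LLM reasoning: From rejection sampling
to Reinforce. arXiv:2504.11343, 2025.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\textbf{Curricula on reasoning trees.}
The model, the algorithms and the separation are due to \citet{bu2026}. So is
the plan of turning a logit margin at each step into overall accuracy. The
formula behind Lemma~\ref{lem:vote} is their general score formula evaluated at
equal logits, and we derive it afresh. The closest earlier result is that of
\citet{liu2025uft}. They obtain an exponential separation on a search tree, with
an upper bound nearly linear in the branching factor, for an algorithm that also
maximizes the likelihood of the hints. \citet{setlur2026} prove a separation for
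natural policy gradient with prefixes, and \citet{liu2026prefix} compare sparse
and dense rewards on a tree.

\textbf{Other theory of post-training.}
Policy gradients for transformers are analyzed on sparse Boolean functions by
\citet{lyu2025}, on graph traversal by \citet{ranmilo2026}, and on compositional
tasks by \citet{huang2026}. \citet{rajaraman2026} study curricula that select
prompts adaptively. These works use different models or algorithms, and our
proof does not rely on them.

\textbf{Origin of the tools.}
With binary rewards, REINFORCE \citep{williams1992} is known to be a likelihood
step on the accepted samples; see, for example, \citet{xiong2025}. Training one
step at a time is classical, both backward \citep{bagnell2003,salimans2018} and
forward \citep{ross2010}. Comparing with a symmetric instance through Pinsker's
inequality is the standard method for bandit lower bounds \citep{auer2002}. Our
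contribution is the reduction that lets these tools prove Thm.~\ref{thm:main}.

\section{Auxiliary Lemmas}

We use one external result, and only for the second term of the minimum in
\eqref{eq:lower}.

\begin{lemma}[{\citealp[Sec.~2.4]{tsybakov2009}}]\label{lem:pinsker}
If $P,Q$ are probability measures and $|D|\le1$, then
$|\E_PD-\E_QD|\le\sqrt{2\,\mathrm{KL}(P\|Q)}$. For $0<q<1$,
$\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le(p-q)^2/(q(1-q))$.
\end{lemma}

If $q_\star\in\{0,1\}$, that term is read as $+\infty$.

\section{Proof of the Finetuning Theorem}\label{app:proof}

\subsection{One Update Is a Vote}

A term of \eqref{eq:update} changes only the column that it queries. If it has
reward $1$ and chosen index $j$, we call it a \emph{vote} for $j$ in that column.

\begin{lemma}[REINFORCE counts votes]\label{lem:vote}
Suppose that column $c$ is constant on a set $\mathcal I$ of size $m$, and that
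every term of \eqref{eq:update} querying $c$ has legal set $\mathcal I$. Let
$N_j$ be the number of votes for $j$ in this column. After the update,
\[
W_{j,c}=\mathrm{const}+\frac{\eta}{\beta mn}N_j\qquad(j\in\mathcal I),
\]
where the constant does not depend on $j$.
\end{lemma}

\begin{proof}
Let $w=(W_{j,c})_{j\in\mathcal I}$ and
$\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$. When $w$ is constant, $\alpha$ and
$\pi$ are uniform. Hence $\partial\alpha/\partial w=\Pi/m$ and
$\partial\log\pi/\partial\alpha=\Pi/\beta$. Since $\Pi^2=\Pi$,
\[
\frac{\partial\log\pi_i}{\partial w_j}=\frac{\mathbf 1\{i=j\}-1/m}{\beta m}.
\]
Sum this over the rewarded terms.
\end{proof}

Put $\xi=Me^{-1/(2\beta)}$. Call step $t$ \emph{trained} if
$\pi_{\mathbf W}(i_t^\star\mid h_{t-1})\ge1-\xi$. This property depends only on
column $c_t$. If all $H$ steps are trained, the model follows $S_\star$ with
probability at least $1-H\xi$, so $\Acc\ge1-H\xi$.

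\begin{lemma}[A clear vote trains a step]\label{lem:win}
In Lemma~\ref{lem:vote}, let $c=c_t$ and $\mathcal I=\mathcal I(h_{t-1})$.
Suppose that the rollouts are i.i.d.\ and that each casts at most one vote in
$c$. Suppose that the probability of a vote for $i_t^\star$ is at most $a$, and
exceeds that for each other index by at least $g>0$. If
$\eta g\ge2\beta M\log(3M)$, then step $t$ is trained after the update, except
with probability at most $M\exp(-ng^2/(32a))$.
\end{lemma}

\begin{proof}
Write $\star$ for $i_t^\star$ and fix $j\ne\star$. Then $N_\star-N_j$ is a sum
of $n$ independent copies of a variable $Y\in\{-1,0,1\}$ with $\E Y\ge g$ and
$\E Y^2\le2a$. Take $\lambda=g/(8a)\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\Pr[N_\star-N_j\le ng/2]
\le e^{\lambda ng/2}\big(1-\lambda g+2a\lambda^2\big)^n
\le e^{-ng^2/(32a)}.
\]
Outside the union of these events, Lemma~\ref{lem:vote} gives
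$w_\star-w_j\ge\eta g/(2\beta m)\ge\log(3M)$ for all $j\ne\star$. Thus
$\alpha_\star\ge3/4$ and $\alpha_j\le1/4$. Consequently
$\pi_j\le\pi_j/\pi_\star\le e^{-1/(2\beta)}$, and $\pi_\star\ge1-\xi$.
\end{proof}

\subsection{Proof of Item 1: No Curriculum}

Write $\star$ for $i_1^\star$ and $m$ for $m_1$. Let $\pi$ be the distribution
of the first index after the update. A path with a wrong first index is accepted
with probability at most $\rho$, so
\begin{equation}\label{eq:acc}
\Acc\le\rho+\gamma\pi_\star .
\end{equation}
Hence $\Acc\ge1-\varepsilon$ requires $\pi_\star\ge(\gamma-\varepsilon)/\gamma$.
Let $\kappa$ be the minimum in \eqref{eq:lower}. By Markov's inequality, it
suffices to show that $\E\pi_\star\le1/|J|+\kappa\Delta$. Since
$\sum_{j\in J}\pi_j\le1$, this follows by averaging over $j\in J$ the claim
\begin{equation}\label{eq:pair}
\E[\pi_\star-\pi_j]\le\kappa\,|q_\star-q_j| .
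\end{equation}

Fix $j\in J$ and put $D=\pi_\star-\pi_j$. The root's column is queried only at
step~1. By Lemma~\ref{lem:vote}, we may take its new logits to be
$w_i=\eta N_i/(\beta mn)$. So $D$ is a function of $n$ i.i.d.\ pairs $(i_1,R)$,
where $i_1$ is uniform and $R\sim\mathrm{Bern}(q_{i_1})$. Let $P$ be their joint
law, and let $Q$ be the same law with $q_j$ replaced by $q_\star$. Exchanging
the labels $\star$ and $j$ preserves $Q$ and negates $D$. Therefore $\E_QD=0$.
We compare $P$ with $Q$ in two ways.

\textbf{Small steps.}
We have $|\partial\alpha_i/\partial w_j|=\alpha_i|\mathbf 1\{i=j\}-\alpha_j|\le1/4$,
and so
\[
\left|\frac{\partial\pi_i}{\partial w_j}\right|
=\frac{\pi_i}{\beta}\left|\frac{\partial\alpha_i}{\partial w_j}
-\sum_r\pi_r\frac{\partial\alpha_r}{\partial w_j}\right|\le\frac1{2\beta}.
\]
Thus $D$ is $(1/\beta)$-Lipschitz in $w_j$. Couple $P$ and $Q$ by using the same
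first indices, and by obtaining each pair of rewards from a common uniform
variable. Only $N_j$ changes, and its expected absolute change is
$n|q_\star-q_j|/m$. Hence $\E_PD\le\eta|q_\star-q_j|/(\beta^2m^2)$.

\textbf{Small samples.}
The two laws differ only in the reward given $i_1=j$, so
$\mathrm{KL}(P\|Q)=(n/m)\,\mathrm{KL}(\mathrm{Bern}(q_j)\|\mathrm{Bern}(q_\star))$.
Lemma~\ref{lem:pinsker} gives
$\E_PD\le|q_\star-q_j|\sqrt{2n/(mq_\star(1-q_\star))}$.

These two bounds prove \eqref{eq:pair}, and hence \eqref{eq:lower}. In the
stated regime, $|J|=\Theta(d)$ and
$\Delta\eta/(\beta^2m^2)=\tilde O(d^{-k}\cdot d^{k+1}\cdot d^{-2})=\tilde O(1/d)$.
For large $d$, the success probability is therefore below $1-\delta$ for every
$n$. \qed

\subsection{Proof of Item 2: Both Curricula}\label{app:curr}

The last condition in \eqref{eq:params} says that
$\xi\le\varepsilon\delta/(2H^2n)$. We maintain the following invariant.
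\begin{quote}
Every step whose stage is finished is trained. For every other step $t$, the
column $c_t$ still has its initial value.
\end{quote}
It holds at the start. Condition on a history for which it holds just before the
stage for step $t$.

Define a \emph{guided} rollout to behave like an ordinary one, except that it
always chooses $i_u^\star$ at $h_{u-1}$ when the stage for step $u$ is finished.
Those steps are trained, so a guided and an ordinary rollout can be coupled to
agree except with probability $H\xi$. We may therefore replace the batch by $n$
i.i.d.\ guided rollouts, at a cost of $nH\xi\le\delta/(2H)$ in probability.

Every guided rollout reaches $h_{t-1}$, either by guidance or by the hint. So
the update changes only column $c_t$. That column still has its initial value,
so the rollout chooses a uniform child of $h_{t-1}$. There are two cases.
\begin{itemize}
\item It chooses $i_t^\star$. Then it is rewarded. In the depth-increasing
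curriculum it ends as exactly the path being tested, and in the hint-decreasing
curriculum guidance completes it to $S_\star$.
\item It chooses another child. Then it either gets reward zero, or ends as one
of the wrong paths in the definition of $\rho$. That path is independent of
$\mathbf x$, so it is rewarded with probability at most $\rho$.
\end{itemize}
Lemma~\ref{lem:win} thus applies with $a=1/m_t$ and $g=\gamma/m_t$. Its
condition on $\eta$ follows from \eqref{eq:params}. Step $t$ becomes trained
except with probability $M\exp(-n\gamma^2/(32M))\le\delta/(2H)$.

Each stage therefore breaks the invariant with probability at most $\delta/H$.
With probability at least $1-\delta$, all steps end up trained and
$\Acc\ge1-H\xi\ge1-\varepsilon$. Finally, $\beta\le1$, so
$\eta=2M^2\log(3M)/\gamma=\tilde\Theta(d^2)$ is admissible. \qed

\medskip
\textbf{Remark.}
Guidance serves to keep stray rollouts from voting in other columns or with
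other legal sets. It is unnecessary if $c(h)$ and $\mathcal I(h)$ depend only on
depth. In that case, assume only $H\xi\le\min\{\varepsilon,\gamma/4\}$, which
does not involve $\delta$. An ordinary rollout votes for $i_t^\star$ with
probability between $(1-H\xi)/m_t$ and $1/m_t$, and for any other index with
probability at most $(\rho+H\xi)/m_t$. Lemma~\ref{lem:win} applies with
$g=\gamma/(2m_t)$. Item~2 follows with $n$ multiplied by four and the threshold
for $\eta$ doubled.

\section{Proofs for the Parity and Copying Trees}

We prove Prop.~\ref{prop:examples}, which is not used in the proof of
Thm.~\ref{thm:main}.

Let $L=H$, and split $[d]$ into consecutive blocks $B_1,\dots,B_H$ of size
$b=d/H$. The legal set is $B_1$ at step~1 and $B_t\cup\{\eos\}$ at steps
$2\le t\le H$. The target takes one index from each of $B_1,\dots,B_k$. Under
either convention for $c(h)$, column $c_t$ is queried only at step $t$, and
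always with the same legal set. So Lemma~\ref{lem:win} applies to each $c_t$ in
the direct update.

The hypothesis on $\beta$ gives $H\xi\le\varepsilon$. By a union bound, it is
enough that for each $t\le H$ the parameters $a,g$ of that lemma satisfy
\begin{equation}\label{eq:enough}
n\ge\frac{32a}{g^2}\log\frac{HM}{\delta},\qquad
\eta\ge\frac{2\beta M\log(3M)}{g}.
\end{equation}

\textbf{(a) Parity.}
Let $\Phi_t$ be XOR. The base model follows $S_\star$ with probability
$p=\prod_tm_t^{-1}=\Theta(d^{-(k+1)})$. This path is always rewarded, and every
other path is rewarded with probability $\frac12$. A rollout that queries $c_t$
chooses uniformly among the legal children. Hence the probability of a vote for
$i_t^\star$ exceeds that for any other child by exactly $p/2$. Substitute
$a=1/b$ and $g=p/2$ into \eqref{eq:enough}.

\textbf{(b) Copying.}
Let the vocabulary consist of all binary strings of lengths $1,\dots,H$. The
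last bits of the input tokens are then independent and uniform. Let
$\Phi_t(z,v)$ append the last bit of $v$ to $z$, reading $z_0$ as the empty
string. Values on unreachable arguments are arbitrary.

Distinct paths compute distinct functions. The target's oracle rejects every
path that does not stop at step $H$. It accepts a path that stops there and has
$r$ wrong indices with probability $2^{-r}$. The same count applies to subtasks,
so $\rho=\frac12$.

Let $a$ be the probability of a vote for $i_t^\star$ in column $c_t$. For
$t\le k$, replacing $i_t^\star$ in a path by another element of $B_t$ preserves
the path's probability and halves its acceptance probability, while $\eos$
receives no votes. For $t=H$, only $\eos$ receives votes. So we may take
$g=a/2$.

It remains to bound $a$ from below. Require the correct choice at steps $t$ and
$H$, and at step $t-1$ if $t>1$. Require any choice other than $\eos$ at the
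remaining steps. This event has probability at least $(b+1)^{-3}2^{-k}$. On it,
the rollout queries $c_t$ and is rewarded with probability at least $2^{-k}$.
Thus $a\ge4^{-k}(b+1)^{-3}$, and \eqref{eq:enough} gives the claim. \qed

\end{document}
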